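# Lower Bounds for Physics Informed Neural Networks (PINNs) approximating stiff Kolmogorov PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known size bounds for PINNs approximating Kolmogorov PDEs grow polynomially with the speed of the underlying diffusion and with the derivatives of the data. We show that this growth is forced by the loss function, although the solution itself is cheap to approximate. For the heat equation with diffusivity $\kappa$ and data of frequency $q$, uniform approximation of the solution costs only a power of $\log(\kappa q^2)$. If exponentially hard local one-way functions exist, bringing the standard PINN loss below a fixed constant costs $(\kappa q^2)^{\Theta(1)}$ in the worst case, whatever the depth. In particular, there are solutions of the standard heat equation in dimension $d$ that networks of polynomial size approximate uniformly, but for which every PINN has size $2^{\Omega(d)}$. A superpolynomial bound holds under a much weaker assumption and also covers Black-Scholes equations. The proofs rest on an unconditional reduction, which turns any network with a small loss into a circuit for the Fourier coefficients of the initial datum.

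## 1. Introduction

**Background and context.** Kolmogorov equations, such as the heat and Black-Scholes equations, are the basic examples of PDEs for which neural networks avoid the curse of dimensionality. Their solutions are averages of the initial datum along random affine maps. Monte Carlo sampling therefore turns a small network for the datum into a small network for the solution [3, 13]. Physics informed learning asks for more, since the network must also have a small PDE residual.

**Physics Informed Neural Networks (PINNs).** Let $D=[0,1]^d$ and $\kappa\ge1$, and consider
$$\partial_tu=\kappa\mathcal Lu\ \text{ in }D\times[0,1],\qquad u(\cdot,0)=\varphi,\qquad u=\psi\ \text{ on }\partial D\times[0,1],\tag{1.1}$$
where $\mathcal L$ is a Kolmogorov operator. A PINN is trained to minimize a quadrature of the loss, or generalization error,
$$\mathcal E_G(\Psi)^2=\|\partial_t\Psi-\kappa\mathcal L\Psi\|^2_{L^2(D\times[0,1])}+\|\Psi-\psi\|^2_{L^2(\partial D\times[0,1])}+\|\Psi(\cdot,0)-\varphi\|^2_{L^2(D)}.\tag{1.2}$$

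**Theory for PINNs.** For smooth and efficiently approximable data, De Ryck and Mishra [6, Theorem 3.3] construct tanh networks with $\mathcal E_G\le\varepsilon$ whose size is polynomial in $d$, $1/\varepsilon$ and a quantity $\rho_d$. This quantity is a Hölder constant in time of the underlying diffusion. For the heat equation, $\rho_d\asymp\sqrt{\kappa d}$. They later gave a general method for converting approximations of a solution into PINNs, at a cost polynomial in the derivatives of the solution [7, 8].

The growth of $\rho_d$ with $d$ is raised as a problem in [6]. A prior issue seems not to have been considered: why should $\rho_d$ appear at all? Changing $\kappa$ only rescales time, and a network can do that in its first layer. This leads to three questions.

- Q1. Must the size of a network with small loss grow like a power of $\rho_d$?
- Q2. If small networks approximate the solution uniformly, does some small network have a small loss?
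- Q3. If not, which feature of the loss is responsible?

Earlier negative results do not answer these questions. The lower bounds of [14] restrict the depth. The results of [9] concern the running time of algorithms whose input is a network. The failures of PINNs for large coefficients observed in [16] are attributed there to optimization rather than to expressivity.

**Aims and scope of this paper.** We consider data $\varphi(x)=\Phi(qx)$, where $\Phi$ is a smooth periodic profile that small networks can approximate. We call $S=\kappa q^2$ the *stiffness*.

- For the heat equation, networks of size polynomial in $d$, $1/\varepsilon$ and $\log S$ approximate the solution uniformly. Size polynomial in $d$, $1/\varepsilon$ and $S$ suffices for a small loss (Theorem 3.1).
- If exponentially hard local one-way functions exist, size $S^c$ is necessary for a loss below a fixed constant, at every depth (Theorem 4.3). Under this assumption, the answer to Q1 is yes. The answer to Q2 is no, with an exponential gap already for $\kappa=1$.
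- A superpolynomial lower bound, valid also for Black-Scholes equations, follows from the existence of any one-way function of logarithmic depth (Theorem 4.6).
- The power of $\kappa$ persists if the residual is measured in $L^p$ in time with $p>1$, and disappears for $p=1$. This answers Q3 (Remark 4.5).

Section 2 fixes the setting. Upper bounds are proved in Section 3 and lower bounds in Section 4. Auxiliary results are collected in Appendix A.

## 2. PINNs for stiff Kolmogorov equations

### 2.1. Linear Kolmogorov PDEs

Let $\mathcal Lv=\frac12\operatorname{Trace}(aH_x[v])+\mu\cdot\nabla v$, where $a=\sigma\sigma^T$ and the maps $\mu:\mathbb R^d\to\mathbb R^d$, $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ are affine. Put $D'=[\frac1{16d},1-\frac1{16d}]^d$.

**Definition 2.1.** Let $M\ge d$ be an integer. The operator $\mathcal L$ is *$(M,\Lambda)$-regular* if:

1. all coefficients of $\mu$ and $\sigma$ are bounded by $M$;
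2. $\lambda I_d\preceq a\preceq\Lambda\lambda I_d$ on $D'$ for some $\lambda\ge1/M$;
3. for each $i$, either $a_{ii}\ge1/M$ on $D$, or $\mu_i$ and the $i$-th row of $\sigma$ are constant multiples of $x_i$.

The heat operator $\frac12\Delta$ is $(d,1)$-regular. A Black-Scholes operator is regular with polynomial $M$ and $\Lambda$ if its drift rates, its covariance matrix and the inverse of that matrix are polynomially bounded.

**Definition 2.2.** A smooth function $\Phi:\mathbb R^d\to[-1,1]$ is *$A$-tame* if it has the following properties. It is even and $1$-periodic in each variable. Its partial derivatives up to order five are bounded by $d^A$. For every $r\ge2$, it is approximated within $1/r$ in $C^2([-r,r]^d)$ by a tanh network with at most $A$ layers, whose number of neurons and weights are bounded by $(dr)^A$.

Throughout, $\varphi(x)=\Phi(qx)$ with $q\in\mathbb N$, and $S=\kappa q^2$. In upper bounds, $\psi$ is the trace of the solution on $\mathbb R^d$, as in [6]. The lower bounds hold for every $\psi$ with $|\psi|\le2^d$.

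### 2.2. Neural networks

For a feedforward tanh network of any depth, with weights and biases bounded by $R$, we set
$$\operatorname{size}(\Psi)=\text{number of neurons}+\log_2(2+R).$$
The Lipschitz constants of $\Psi$ in its inputs and parameters are at most exponential in a polynomial of $d$ and $\operatorname{size}(\Psi)$. Hence a Boolean circuit of size polynomial in $d$, $\operatorname{size}(\Psi)$ and $j$ evaluates $\Psi$ on $D\times[0,1]$ to accuracy $2^{-j}$.

We use two facts from [5, Theorem 5.1 and Section 3]. In both, $r\ge2$ and the number $m$ of variables is fixed.

- (N1) A function with $C^3$ norm at most $r$ on $[-r,r]^m$ is approximated within $1/r$ in $C^2$ by a tanh network with two hidden layers, whose number of neurons and weights are $r^{O(1)}$.
- (N2) For the identity, the square and the product, $O(1)$ neurons with weights $r^{O(1)}$ suffice.

### 2.3. One-way functions

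A circuit *inverts* $f:\{0,1\}^n\to\{0,1\}^m$ with probability $p$ if it finds a preimage of $f(b)$ for a fraction $p$ of all $b$. We use two alternative assumptions. Both assert the existence of a constant $\nu$ and maps $f_n:\{0,1\}^n\to\{0,1\}^m$ in which each output bit depends on at most $\nu$ input bits.

- **(A1)** We have $m\le n^\nu$. For every $c$ and all large $n$, no circuit of size $n^c$ inverts $f_n$ with probability at least $n^{-c}$.
- **(A2)** We have $m\le\nu n$, and each input bit affects at most $\nu$ outputs. For some $c_*\in(0,1)$ and all large $n$, no circuit of size $2^{c_*n}$ inverts $f_n$ with probability at least $2^{-c_*n}$.

By [1], (A1) holds if some one-way function is computable in logarithmic depth, and hence if factoring is hard on average for circuits. Assumption (A2) is the exponential hardness conjectured for Goldreich's expander-based functions [11] with suitable predicates.

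## 3. Upper bounds on the network size

**Theorem 3.1.** *Let $\mathcal L=\frac12\Delta$, $d\ge2$ and $0<\varepsilon<1$, and let $\Phi$ be $A$-tame. There is $C=C(A)$ with the following properties.*

*(i) Some tanh network of size at most $(dq/\varepsilon)^C+C\log\kappa$, with residual $\mathcal R=\partial_t\Psi-\kappa\mathcal L\Psi$, satisfies*
$$\|\Psi-u\|_{L^\infty(D\times[0,1])}\le\varepsilon,\qquad\int_0^1\|\mathcal R(\cdot,t)\|_{L^\infty(D)}\,dt\le\varepsilon,\qquad\|\mathcal R\|_{L^\infty(D\times[0,1])}\le S\varepsilon.$$
*Consequently, size $(dS/\varepsilon)^C$ suffices for $\mathcal E_G\le\varepsilon$.*

*(ii) Some tanh network of size at most $(d\log(3S)/\varepsilon)^C$ satisfies $\|\Psi-u\|_{L^\infty(D\times[0,1])}\le\varepsilon$.*

*Proof.* Let $\bar\Phi$ be the mean of $\Phi$ and let $Z$ be a standard Gaussian vector. Put $v(\theta,r)=\mathbb E\Phi(\theta+\sqrt rZ)-\bar\Phi$, so that $u(x,t)=\bar\Phi+v(qx,St)$. For $r\ge1$, the periodic heat kernel differs from $1$ by at most $(1+3e^{-19r})^d-1$. Since $v$ and $\partial_rv$ are solutions of mean zero,
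$$(1+r^2)(|v|+|\partial_rv|)\le d^C.\tag{3.1}$$

**Step 1: Monte Carlo sampling.** This step follows [6, 13]. Let $T\ge2$. We construct a network $V$ of bounded depth, with number of neurons and weights at most $(dqT)^C$, that is within $T^{-2}$ of $v$ in $C^{2,1}([0,q]^d\times[0,T])$.

Replacing $r$ by $r+r_0$, with $r_0=(dT)^{-C}$, causes a negligible error. So does conditioning $Z$ on a cube of polynomial side length. The derivatives up to order three of $(\theta,y)\mapsto\Phi(\theta+yZ)$ are then polynomially bounded. By Hoeffding's inequality and a union bound over a grid, polynomially many samples approximate the expectation in $C^2$ to any inverse polynomial accuracy. It remains to replace $\Phi$ and $y=\sqrt{r+r_0}$ by networks, using tameness and (N1).

**Step 2: stopping the clock.** Put $s(r)=T\tanh(r/T)$ and $g=s'=1-(s/T)^2$, and consider
$$\bar\Phi+g(St)\,V(qx,s(St)).$$
We have $0\le1/s-1/r\le1/T$. By (3.1), this function is therefore within $d^C/T$ of $u$. Since $g'=-2sg/T^2$, its residual is
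$$Sg\Big[\partial_rV-\tfrac12\Delta V-T^{-2}(2sV+s^2\partial_rV)\Big].$$
This is bounded by $d^CT^{-2}Sg(St)$, and $\int_0^\infty Sg(St)\,dt=T$. Take $T=d^C/\varepsilon$ and realize the products and identity layers by (N2), with weights $(dST)^C$. This gives the three estimates in (i). Replacing $\varepsilon$ by $\varepsilon/(S+2d+1)$ gives the bound on $\mathcal E_G$.

**Step 3: folding the cube.** By symmetry, $v(qx,r)$ is unchanged when each $qx_i$ is replaced by
$$\operatorname{dist}(qx_i,\mathbb Z)=\tfrac1{2\pi}\arccos(\cos2\pi qx_i).$$
As in [19], such oscillations are cheap for deep networks. Starting from $1-\frac12(2\pi qx_i2^{-j})^2$, $j$ iterations of $y\mapsto2y^2-1$ give $\cos2\pi qx_i$ up to $O(q^44^{-j})$. We take $j=O(\log(dq/\varepsilon))$ and realize the iterations by (N2), with weights $2^{O(j)}$. We realize a mollified arccosine by (N1). Composing with the network from (i) for the parameters $(\kappa,q)=(S,1)$ proves (ii). ∎

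## 4. Lower bounds on the network size

The solution decays on the time scale $1/S$. A residual of order one in $L^2$ contributes only $S^{-1/2}$ over this time, so a PINN follows the evolution of *its own* initial values very accurately. This accuracy allows extrapolation to complex points, where the heat flow computes a windowed Fourier transform, as in Bargmann's transform [2].

We write $\mathbb T^N=\mathbb R^N/\mathbb Z^N$ and $\mathcal K=\{k\in\mathbb Z^N:|k|^2\le BN\}$. The following theorem uses no hardness assumption.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal L$ be $(M,\Lambda)$-regular with $M\ge C_0$. Let $\log M\le N\le d$, $B\ge3$, $1/M\le\varepsilon\le1/10$ and $K=\lceil80\Lambda NB\log B\rceil$. Assume that*
$$q\ge M^{C_0},\qquad M^{2C_0}e^{64K}\le S\le2^M.\tag{4.1}$$
*Let $\varphi(x)=\Phi(qx_1,\dots,qx_N)$, where $\Phi:\mathbb T^N\to[-1,1]$ is measurable. If a tanh network satisfies $\mathcal E_G(\Psi)\le\varepsilon$, then a circuit of size $e^{N/B}(M\operatorname{size}(\Psi))^{C_0}$ computes a map $c:\mathcal K\to\mathbb C$ with*
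$$\|c-\widehat\Phi\|_{\ell^2(\mathcal K)}\le8\varepsilon.$$

*Proof.* Constants $C$ are absolute and independent of $C_0$. Put $h=q^{-1}\sqrt{2\log B/\lambda}$ and $Y=J=M^2$. By (4.1), $B\le K\le M$. Thus $M^{-C}\le qh\le M^C$, and choosing $C_0$ large makes $hM^C$ smaller than any prescribed power of $1/M$.

We replace $\Psi$ by $\Psi(x,t/\kappa)$ and write $R=\partial_t\Psi-\mathcal L\Psi$. The Cauchy-Schwarz inequality gives
$$\varrho:=\int_0^{h^2}\|R(\cdot,t)\|_{L^2(D)}\,dt\le\frac{\varepsilon h}{\sqrt\kappa}\le\frac16e^{-32K}.\tag{4.2}$$
After the rescaling, the squared norm of $\Psi$ on $\partial D\times[0,h^2]$ is at most $2\kappa+4d\,4^d$. Lemma A.1 therefore yields
$$\int_0^1\|\Psi(\cdot,h^2s)\|_{H^1(D')}\,ds\le2^{3M}.\tag{4.3}$$

**Step 1: random local coordinates.** Let $x$ be uniform on $D''=[\frac1{8d},1-\frac1{8d}]^d$, let $\tau$ be uniform on $[\frac12,1]$, and let $Z$ be standard Gaussian in $\mathbb R^d$, all independent. Put $\iota_x(y)=x+h\sigma(x)y$.

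If $y(x)$ is affine in $x$ with Lipschitz constant at most $M^C$, then
$$\mathbb E_x\big[\mathbf 1_{|y(x)|\le2Y}\,G(\iota_x(y(x)))\big]\le2\int_{D'}G\qquad\text{for all }G\ge0.\tag{4.4}$$
Indeed, on the convex set where $|y(x)|\le2Y$, the map $x\mapsto\iota_x(y(x))$ is within $hM^C$ of the identity in $C^1$. It is thus injective, takes values in $D'$ and has Jacobian at least $2/3$. Moreover, $|D''|\ge3/4$.

Let $\Pi$ be the projection onto the first $N$ coordinates, and define
$$\Theta=q\Pi\,\iota_x(\sqrt\tau Z),\qquad\xi_k=2\pi qh\sqrt\tau\,\sigma(x)^T\Pi^Tk.$$
Then $2\pi k\cdot\Theta=2\pi qk\cdot\Pi x+\xi_k\cdot Z$. Given $(x,\tau)$, the vector $\Theta$ is Gaussian, with covariance between $(\log B)I_N$ and $(2\Lambda\log B)I_N$. Hence $|\xi_k|^2\le K$ for $k\in\mathcal K$. We need two density bounds.

(a) Given $(x,\tau)$, the density of $\Theta$ modulo $\mathbb Z^N$ is at most $\sum_kB^{-2\pi^2|k|^2}\le e^{N/B}$.

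(b) Given $(\tau,Z)$ with $\sqrt\tau|Z|\le2Y$, this density lies in $[1-\varepsilon,1+\varepsilon]$. To see this, note that $\iota_x(\sqrt\tau Z)$ is uniform on an affine image of $D''$. That image lies between two cubes made of cells of the grid $q^{-1}\mathbb Z^d$, whose volumes have ratio at most $1+M^C/q$.

**Step 2: a parametrix.** Let $\chi:\mathbb R^d\to[0,1]$ be a standard cutoff, equal to $1$ for $|y|\le Y$ and to $0$ for $|y|\ge2Y$. The function $U(y,s)=\chi(y)\Psi(\iota_x(y),h^2s)$ solves
$$\partial_sU=\tfrac12\Delta U+\mathcal BU+F,\qquad\mathcal B=\sum_{|\alpha|\le2,\ 1\le|\beta|\le2}b_{\alpha\beta}\,y^\alpha\partial^\beta,\qquad\sum|b_{\alpha\beta}|\le hM^C.$$
Here $F=h^2\chi R+F_1$. The cutoff term $F_1$ is supported in $Y\le|y|\le2Y$ and satisfies $|F_1|\le M^C(|\Psi|+|\nabla\Psi|)$. The functions $R$, $\Psi$ and $\nabla\Psi$ are evaluated at $(\iota_x(y),h^2s)$.

We use a Dyson expansion in the manner of [4]. For the heat equation $\mathcal B=0$, and the expansion is trivial. Let $P_s=e^{s\Delta/2}$. Since $P_sy_i=(y_i+s\partial_i)P_s$, we have $P_s\mathcal B=\mathcal B(s)P_s$, where $\mathcal B(s)=\sum b_{\alpha\beta}(y+s\partial)^\alpha\partial^\beta$. Define
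$$W_0=\mathrm{Id},\qquad W_{j+1}(s)=\int_0^sW_j(r)\mathcal B(r)\,dr,\qquad W=\sum_{j=0}^JW_j.$$
Differentiating $W(s)P_sU(\cdot,\tau-s)$ in $s$ and integrating gives
$$U(\cdot,\tau)=W(\tau)P_\tau U(\cdot,0)+\int_0^\tau\Big[W(s)P_sF(\cdot,\tau-s)+W_J(s)P_s\mathcal BU(\cdot,\tau-s)\Big]ds.\tag{4.5}$$

For $r\le s\le1$, the operator $s\mathcal B(r)$ is a combination of words of length at most four in the letters $y_i$ and $\sqrt s\partial_i$. Its coefficients have absolute sum at most $hM^C$. Moving all derivatives to the right in a word of length $l$ multiplies this sum by at most $l!$. Hence, for $1\le j\le J$,
$$W_j(s)=\sum_{|\alpha|+|\beta|\le4j}w_{j\alpha\beta}(s)\,y^\alpha(\sqrt s\partial)^\beta,\qquad\sum_{\alpha,\beta}|w_{j\alpha\beta}(s)|\le(hM^C)^j.\tag{4.6}$$

The Hermite polynomials satisfy $(\sqrt s\partial)^\beta P_sG(y)=\mathbb E[\mathrm{He}_\beta(Z)G(y+\sqrt sZ)]$ and $\mathbb E\,\mathrm{He}_\beta(Z)^2=\beta!$. For $|y|\le Y$, it follows that
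$$|W(s)P_sG|\le2(P_s|G|^2)^{1/2},\qquad|W_J(s)P_s\mathcal BU|\le2^{-J}s^{-1/2}(P_s|\nabla U|^2)^{1/2}.$$
For the second bound, write $\mathcal BU=G_0+\sum_i\partial_iG_i$ with $\sum_{i\ge0}|G_i|\le|\nabla U|$, and move $\partial_i$ onto the heat kernel.

**Step 3: the error at real points.** Put $\mathcal A(w)=(W(\tau)P_\tau U(\cdot,0))(\sqrt\tau w)$. Fix $k\in\mathcal K$ and $\zeta\in[0,1]$. We evaluate (4.5) at $y=\sqrt\tau\zeta\xi_k$, which is affine in $x$ and has $|y|\le Y/2$. We then average over $x$ using (4.4), and finally over $\tau$.

The residual contributes at most $3\varrho$. The term $F_1$ is reached only if the Gaussian vector in $P_s$ has norm at least $Y/2$, which has probability at most $4^{-J}$. The factor $s^{-1/2}$ is harmless, because $\mathbb E_\tau\int_0^\tau s^{-1/2}g(\tau-s)\,ds\le4\int_0^1g$ for $g\ge0$. With (4.2) and (4.3), we obtain
$$\mathbb E\big|\Psi(\iota_x(\sqrt\tau\zeta\xi_k),h^2\tau)-\mathcal A(\zeta\xi_k)\big|\le3\varrho+M^C2^{3M-J}\le e^{-32K}.\tag{4.7}$$

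**Step 4: imaginary points give Fourier coefficients.** Let $G=U(\sqrt\tau Z,0)$. By (4.4) and the bound on the initial residual, $\mathbb E_x|G|^2\le4$. By (4.6), $\mathcal A$ extends to the entire function
$$\mathcal A(w)=\mathbb E_Z\big[G\,(1+p(w,Z))\,e^{w\cdot Z-w\cdot w/2}\big],\qquad p=\sum_{j=1}^J\sum_{\alpha,\beta}w_{j\alpha\beta}(\tau)(\sqrt\tau w)^\alpha\mathrm{He}_\beta(Z-w).$$
On the support of $G$ we have $|Z|\le3Y$. There, $|p|\le\sum_{j\ge1}(hM^C)^j\le1$ for $|w|\le Y$. The Cauchy-Schwarz inequality gives
$$|\mathcal A(w)|\le2(\mathbb E_Z|G|^2)^{1/2}e^{|w|^2/2}\qquad(|w|\le Y).\tag{4.8}$$

Define
$$c^*(k)=e^{-2\pi iqk\cdot\Pi x-|\xi_k|^2/2}\mathcal A(-i\xi_k)=\mathbb E_Z\big[G\,(1+p(-i\xi_k,Z))\,e^{-2\pi ik\cdot\Theta}\big].$$
As a polynomial in $k$, we have $p(-i\xi_k,Z)=\sum_\alpha p_\alpha k^\alpha$. Estimate (4.6) gives $\sum_\alpha M^{|\alpha|}\sup|p_\alpha|\le\varepsilon/4$, with suprema over $x$, $\tau$ and $|Z|\le3Y$. Note that $|k|\le M$ on $\mathcal K$.

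If a torus-valued variable $\Theta$ has density at most $\Gamma$, then every square integrable variable $X$ satisfies
$$\sum_k|\mathbb E[Xe^{-2\pi ik\cdot\Theta}]|^2\le\Gamma\,\mathbb E|X|^2.\tag{4.9}$$
This follows from Parseval's identity, applied to the density times $\mathbb E[X\mid\Theta]$. We use (4.9) twice, treating each monomial $k^\alpha$ separately.

First, condition on $(x,\tau)$ and use (a). This gives $\mathbb E\|c^*\|^2_{\ell^2(\mathcal K)}\le16e^{N/B}$.

Second, condition on $(\tau,Z)$ with $\sqrt\tau|Z|\le2Y$ and use (b). The vector with entries
$$\mathbb E_x\big[\Psi(\iota_x(\sqrt\tau Z),0)\,(1+p(-i\xi_k,Z))\,e^{-2\pi ik\cdot\Theta}\big]$$
is within $4\varepsilon$ of $\widehat\Phi$ in $\ell^2(\mathcal K)$. Indeed, dropping $p$ costs at most $\varepsilon$. Replacing $\Psi(\cdot,0)$ by $\varphi$ costs at most $2\varepsilon$, by (4.4). Replacing the density by $1$ costs at most $\varepsilon$. We multiply by $\chi(\sqrt\tau Z)$, whose mean is at least $1-\varepsilon$, and average. This gives $\|\mathbb Ec^*-\widehat\Phi\|_{\ell^2(\mathcal K)}\le5\varepsilon$.

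**Step 5: extrapolation.** Let $m=14K$ and $\zeta_l=l/m$ for $0\le l\le m$. Let $L_l$ be the values at $-i$ of the Lagrange basis polynomials for these nodes. Then
$$\sum_l|L_l|\le\sum_l\frac{(\sqrt2m)^m}{l!(m-l)!}\le(2\sqrt2e)^m\le e^{30K}.$$
Hermite's remainder formula on the circle $|\zeta|=5$, together with (4.8), shows that
$$\mathbb E\Big|\mathcal A(-i\xi_k)-\sum_lL_l\mathcal A(\zeta_l\xi_k)\Big|\le\frac54\Big(\frac{\sqrt2}4\Big)^{m+1}4e^{25K/2}\le4e^{-3K/2}.$$

Now set
$$\tilde c(k)=e^{-2\pi iqk\cdot\Pi x-|\xi_k|^2/2}\sum_lL_l\,\Psi(\iota_x(\sqrt\tau\zeta_l\xi_k),h^2\tau).$$
We have $|\mathcal K|\le\sum_ke^{BN-|k|^2}\le e^{K/40}$. Using (4.7), we get
$$\mathbb E\|\tilde c-c^*\|_{\ell^2(\mathcal K)}\le e^{K/40}(4e^{-3K/2}+e^{-2K})\le\varepsilon.$$

By Step 4, the average of $\lceil16e^{N/B}\varepsilon^{-2}\rceil$ independent copies of $\tilde c$ has expected distance at most $7\varepsilon$ from $\widehat\Phi$. Fix points $(x,\tau)$ that achieve this bound. Each value of the average requires $m+1$ evaluations of $\Psi$ per point. We build all constants into the circuit and compute with $M^C$ bits of accuracy, which adds an error of at most $\varepsilon$. ∎

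We next construct profiles whose Fourier coefficients are hard to compute. They are smooth versions of the Maiorana-McFarland functions $(-1)^{z\cdot F(b)}$. It is classical that the Walsh transform of such a function encodes the inverse of $F$; see [10] for a recent use.

Let $F:\{0,1\}^n\to\{0,1\}^m$ have coordinates of degree at most $\nu$ over $\mathbb F_2$, and put $N=n+m$. Write $z\cdot F(b)$ modulo $2$ as a sum $\mathsf P(b,z)$ of distinct multilinear monomials, and regard $\mathsf P$ as a real polynomial. If the $i$-th variable occurs in $e_i$ monomials, we call $\sum_{i=1}^N(1+e_i)^2$ the *load* of $F$.

Let $1/\omega\ge2$ be an integer. Choose a smooth even function $\phi:\mathbb T\to[0,1]$ that equals $0$ for $|\theta|\le\frac{1-\omega}4$ and $1$ for $|\theta-\frac12|\le\frac{1-\omega}4$, with $|\phi'|\le4/\omega$ and $\phi^{(j)}=O(\omega^{-j})$. Consider the two profiles
$$\cos\big(\pi\mathsf P(\phi(\theta_1),\dots,\phi(\theta_N))\big),\qquad\sin\big(\pi\mathsf P(\phi(\theta_1),\dots,\phi(\theta_N))\big).\tag{4.10}$$
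Each monomial involves at most $\nu+1$ variables. By (N1), these profiles are tame whenever $N\le d$ and both the load and $1/\omega$ are polynomial in $d$.

**Lemma 4.2.** *Suppose that $F$ has load at most $Q$ and is at most $A$-to-one on a set $\mathcal I$ of at least $\delta2^n$ points. Put*
$$\varepsilon=\frac{\sqrt\delta}{40},\qquad B=\frac{4Q}{\omega N\varepsilon^2},\qquad\ell=\frac{\nu\omega Q}{\varepsilon^2},$$
*and assume that $\ell\le N$ and $A\ge\max\{N,B,(4/\omega)^{4\ell}\}$. Then one of the profiles $\Phi$ in (4.10) has the following property, with an absolute constant $C$. If a circuit of size $s$ computes $c$ with $\|c-\widehat\Phi\|_{\ell^2(\mathcal K)}\le8\varepsilon$, then a circuit of size $(As)^C$ maps $F(b)$ to $b$ for at least $A^{-C}2^n$ points $b\in\mathcal I$.*

The proof is given in Appendix A. We can now prove the main result.

**Theorem 4.3.** *Assume (A2), and fix $\alpha\in\mathbb N$ and $\Lambda\ge1$. There are $\varepsilon_0,c,C>0$ such that, whenever $d\ge C$, $q\ge d^C$ and $S\le2^d$, some $C$-tame profile $\Phi$ has the following property. For every $(d^\alpha,\Lambda)$-regular operator and every tanh network of any depth,*
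$$\mathcal E_G(\Psi)\le\varepsilon_0\quad\Longrightarrow\quad\operatorname{size}(\Psi)\ge S^c.$$

*Proof.* We apply Lemma A.2 to $f_n$, Lemma 4.2 to the resulting map $F$, and Theorem 4.1 to the resulting profile. Whenever their hypotheses hold, a network with $\mathcal E_G\le\varepsilon$ yields a circuit of size
$$\big(Ae^{N/B}M\operatorname{size}(\Psi)\big)^{C_1}\tag{4.11}$$
that inverts $f_n$ with probability at least $A^{-C_1}$. Here $C_1\ge1$ is absolute.

Put $M=d^\alpha$ and $\gamma=c_*/(8C_1)$, and use part (b) of Lemma A.2. Then $\delta=\gamma/4$ and $\varepsilon_0=\sqrt\delta/40$ are constants, and $n\le N\le Q=O(n)$. We have $\ell=O(\omega n)$ and $B\ge1/\omega$. Since $\omega\log(1/\omega)\to0$, we can fix $\omega$, independently of $n$, such that
$$\ell\le N,\qquad(4/\omega)^{4\ell}\le2^{\gamma n},\qquad e^{N/B}\le2^{\gamma n}.$$
Now $B$ is bounded, so $A=2^{2\gamma n}$ is admissible for large $n$. Moreover, $N\le K\le C_2n$ for a constant $C_2$.

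Choose $n=\lfloor\log S/(128C_2)\rfloor$. Then $N\le d$ and $e^{64K}\le\sqrt S$. If $C$ is large, the hypotheses of Theorem 4.1 hold and $M\le2^{\gamma n}$. The inversion probability is at least $2^{-c_*n/4}$, so (A2) forces (4.11) to exceed $2^{c_*n}=2^{8C_1\gamma n}$. Hence $\operatorname{size}(\Psi)\ge2^{4\gamma n}\ge S^c$. ∎

Combining Theorems 3.1 and 4.3 answers Q1 and Q2.

**Corollary 4.4.** *Assume (A2), let $\mathcal L=\frac12\Delta$, and let the parameters be as in Theorem 4.3. In the worst case over $C$-tame profiles, the least size of a network with $\mathcal E_G\le\varepsilon_0$ is $S^{\Theta(1)}$. In particular:*

*(i) For $q=\lceil d^C\rceil$, the datum $\varphi$ is itself tame, and this least size is at least $\rho_d^{\,c}$.*

*(ii) For $\kappa=1$ and $q=2^{\lfloor d/2\rfloor}$, networks of size $(d/\varepsilon)^{O(1)}$ approximate the solution within $\varepsilon$ uniformly on $D\times[0,1]$. Yet every network with $\mathcal E_G\le\varepsilon_0$ has size $2^{\Omega(d)}$.*

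After halving $\varepsilon_0$, the lower bounds also hold for every initial datum within $\varepsilon_0/2$ of $\varphi$ in $L^2(D)$. The datum can therefore be taken to be exactly a tanh network of polynomial size, of bounded depth in case (i).

**Remark 4.5.** The residual enters the proof only through (4.2). If it is measured in $L^p(0,1;L^2(D))$ with $p>1$, Hölder's inequality gives $\varrho\le\varepsilon(h^2/\kappa)^{1-1/p}$. Theorem 4.3 then holds with constants depending on $p$. For $p=1$, Theorem 3.1(i) shows that the dependence on $\kappa$ is at most logarithmic. Thus $p=1$ is the only exponent for which a fast diffusion is inexpensive.

Finally, we weaken both the hardness assumption and the condition on $\Lambda$. This brings Black-Scholes equations into the scope of the result.

**Theorem 4.6.** *Assume (A1) and fix $\alpha\in\mathbb N$. There are integers $C,C'$ and, for large $d$, $C$-tame profiles $\Phi_d$ with the following property. Let $q\ge d^{C'}$ and $S=4^{d^C}$; for instance, let $\kappa=1$ and $q=2^{d^C}$. For every $r$ and all large $d$, no tanh network of size at most $d^r$ achieves $\mathcal E_G\le1/d$ for any $(d^\alpha,d^\alpha)$-regular operator.*

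*Proof.* Take $n=\lfloor(d/3)^{1/\nu}\rfloor$ and use part (a) of Lemma A.2. Then $N\le d$, the load $Q$ is polynomial in $d$, and $\varepsilon=\sqrt\delta/40\ge1/d$ for large $d$. Choose $1/\omega=\lceil\nu Q/\varepsilon^2\rceil$, so that $\ell\le1$ and $B\ge N$. The numbers $A$, $B$ and $K$ can all be taken polynomial in $d$.

Choose $C$ such that $M=2d^C\ge\max\{d^\alpha,200K\}$, and then $C'$ such that $d^{C'}\ge M^{C_0}$. The hypotheses of Theorem 4.1 hold for large $d$. By (4.11), a network of polynomial size would give a circuit of polynomial size that inverts $f_n$ with inverse polynomial probability. This contradicts (A1). ∎

## 5. Discussion

We have compared the cost of approximating a solution with the cost of making its PINN loss small. Under (A2), the first is at most polylogarithmic in the stiffness and the second is a power of it, even for the heat equation. A factor like the power of $\rho_d$ in [6] is therefore unavoidable. For the same reason, no conversion of approximations into PINNs, such as that of [7], can have a cost that depends only on the dimension, the accuracy and the size of the approximating networks.

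The obstruction concerns the existence of networks, so no choice of optimizer or collocation points makes (1.2) small at polynomial size. In this it differs from the training difficulties in [16]. It also differs from [18], where it is shown to be NP-hard to find an approximation of a distribution by a model with tractable marginals. The proof uses only that $\Psi$ is smooth and can be evaluated efficiently to high precision, so it applies to other architectures with these properties. Remark 4.5 suggests changing the loss instead, to the $L^1$ norm in time that appears in Duhamel's formula.

The results have limitations. The lower bounds are conditional, although the reduction behind them is not. We do not expect the assumptions to be easy to remove, since evaluating the exact solution is a counting problem, and superpolynomial circuit lower bounds for such problems are open. The profiles are worst-case examples and depend on $S$. The exponents in the upper and lower bounds are far apart. Finally, the gap is superpolynomial only when the stiffness is, so there is no conflict with the positive results of [6, 7].

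## References

1. B. Applebaum, Y. Ishai, E. Kushilevitz. Cryptography in NC⁰. *SIAM J. Comput.* 36, 2006.
2. V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14, 1961.
3. J. Berner, P. Grohs, A. Jentzen. Analysis of the generalization error: empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black-Scholes partial differential equations. *SIAM J. Math. Data Sci.* 2, 2020.
4. R. Constantinescu, N. Costanzino, A. Mazzucato, V. Nistor. Approximate solutions to second order parabolic equations I: analytic estimates. *J. Math. Phys.* 51, 2010.
5. T. De Ryck, S. Lanthaler, S. Mishra. On the approximation of functions by tanh neural networks. *Neural Networks* 143, 2021.
6. T. De Ryck, S. Mishra. Error analysis for physics informed neural networks (PINNs) approximating Kolmogorov PDEs. arXiv:2106.14473.
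7. T. De Ryck, S. Mishra. Generic bounds on the approximation error for physics-informed (and) operator learning. *NeurIPS*, 2022.
8. T. De Ryck, S. Mishra. Numerical analysis of physics-informed neural networks and related models in physics-informed machine learning. *Acta Numerica* 33, 2024.
9. M. Feischl, B. Gräßle, F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751.
10. U. Girish, R. Servedio. Forrelation is extremally hard. arXiv:2508.02514.
11. O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
12. O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
13. P. Grohs, F. Hornung, A. Jentzen, P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black-Scholes partial differential equations. *Mem. Amer. Math. Soc.* 284, 2023.
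14. P. Grohs, S. Ibragimov, A. Jentzen, S. Koppensteiner. Lower bounds for artificial neural network approximations: a proof that shallow neural networks fail to overcome the curse of dimensionality. arXiv:2103.04488.
15. R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.
16. A. Krishnapriyan, A. Gholami, S. Zhe, R. Kirby, M. Mahoney. Characterizing possible failure modes in physics-informed neural networks. *NeurIPS*, 2021.
17. E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22, 1993.
18. J. Leland, Y. Choi. On the hardness of approximating distributions with probabilistic circuits. arXiv:2506.01281.
19. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

## Appendix A. Additional material for Section 4

### A.1. Auxiliary results

**Lemma A.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal L$ be $(M,\Lambda)$-regular with $M\ge2$, let $\Psi$ be smooth, and put $R=\partial_t\Psi-\mathcal L\Psi$. For $t_1\le M^{-C}$,*
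$$\int_0^{t_1}\|\Psi\|^2_{H^1(D')}dt\le M^C\Big[\|\Psi(\cdot,0)\|^2_{L^2(D)}+\int_0^{t_1}\|\Psi\|^2_{L^2(\partial D)}dt+\Big(\int_0^{t_1}\|R\|_{L^2(D)}dt\Big)^2\Big].$$

*Proof.* Let $w=g(\operatorname{dist}(x,\partial D))$, where $g(r)=1-e^{-Ar}$ and $A$ is a large fixed power of $M$. Then $w\ge1/2$ on $D'$. Divide $D$ into $2d$ pyramids according to the nearest face. On a pyramid whose face is orthogonal to the $i$-th axis,
$$\mathcal L^*w=\big(-\tfrac A2a_{ii}\pm b_i\big)g'+b_0g,\qquad b_i=\sum_j\partial_ja_{ij}-\mu_i,$$
where $|b_0|$ and $|b_i|$ are at most $M^C$.

If $a_{ii}\ge1/(4M)$ on the pyramid, the first term is nonpositive. Otherwise, by Definition 2.1, the face is $\{x_i=0\}$ and $|b_i|\le M^Cx_i$. We then use $rg'(r)\le g(r)$. In both cases, $\mathcal L^*w\le M^Cw$.

Now integrate $w\mathcal L(\Psi^2)$ by parts on each pyramid. Boundary terms containing the factor $w$ cancel on the interfaces and vanish on $\partial D$. The remaining term on an interface is $-\frac12\Psi^2a\nabla(w_1-w_2)\cdot\mathbf n$, where $\mathbf n$ points from the first pyramid into the second. It is nonpositive, since $\nabla(w_1-w_2)$ is a nonnegative multiple of $\mathbf n$.

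Put $y(t)=\int_Dw\Psi^2$. The identity $\partial_t\Psi^2=\mathcal L(\Psi^2)-a\nabla\Psi\cdot\nabla\Psi+2\Psi R$ now gives
$$y'+\tfrac\lambda2\|\nabla\Psi\|^2_{L^2(D')}\le M^Cy+M^C\|\Psi\|^2_{L^2(\partial D)}+2\sqrt y\,\|R\|_{L^2(D)}.$$
Integrate in time, and absorb the terms containing $\sup y$ by Young's inequality and the bound on $t_1$. ∎

The next lemma is a form of the standard hashing argument [15].

**Lemma A.2.** *Let $f=f_n$ be as in Section 2.3. There are $j\le n$, a matrix $H\in\mathbb F_2^{j\times n}$ and a set $\mathcal I$ of at least $\delta2^n$ points with the following properties. The map $F(b)=(f(b),Hb)$ is at most $A_1$-to-one on $\mathcal I$. Any circuit that maps $F(b)$ to $b$ for $p2^n$ points of $\mathcal I$ inverts $f$ with probability at least $p/A_1$, once its last $j$ inputs are suitably fixed. One can take:*

*(a) $\delta=1/(2n+2)$ and $A_1=4$;*

*(b) under (A2), for any $\gamma\in(0,\frac12)$, $\delta=\gamma/4$ and $A_1=12\cdot2^{\gamma n}$, with $F$ of load $O_{\nu,\gamma}(n)$.*

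*Proof.* Let $r(b)=|f^{-1}(f(b))|$.

For (a), choose $j$ such that $2^{j-1}<r(b)\le2^j$ on a set of density at least $1/(n+1)$. For uniformly random $H$, the $F$-fibre of each such point has expected size at most $2$. For some $H$, at least half of these points therefore have fibres of size at most $4$. They form $\mathcal I$.

For (b), choose $j$ such that $2^{j-\gamma n-1}\le r(b)\le2^j$ on a set of density at least $\gamma/2$. Fix $\eta\in(0,\frac12)$ such that Hamming balls of radius $\eta n$ have at most $2^{\gamma n}$ points. Fix an odd $\nu'$ with $1+(1-2\eta)^{\nu'}\le2^\gamma$. Let the rows of $H$ be independent sums of $\nu'$ independent random unit vectors.

Two points at distance at least $\eta n$ agree under one row with probability at most $2^{\gamma-1}$. The expected fibre size on the chosen set is thus at most $2\cdot2^{\gamma n}$. The column weights of $H$ have bounded second moments, so the expected load is $O(n)$. Fix $H$ for which both the average fibre size on the chosen set and the load are at most three times their expectations. Markov's inequality then gives $\mathcal I$.

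In both cases, $r(b)\ge2^j/A_1$ on $\mathcal I$. Give the circuit the input $(f(b_0),y)$, with $b_0$ and $y$ uniform. For each recovered point $b$, this input equals $F(b)$ with probability at least $2^{-n}/A_1$. These events are disjoint, so the inversion probability is at least $p/A_1$. Finally, fix the best $y$. ∎

### A.2. Proof of Lemma 4.2

For a function on $\{0,1\}^n$, we write $\widehat g(\alpha)=\mathbb E_b[g(b)(-1)^{\alpha\cdot b}]$. We use the Goldreich-Levin algorithm [12, 17]. Given query access to $g:\{0,1\}^n\to[-1,1]$ and $\eta>0$, it runs in time polynomial in $n$ and $1/\eta$. With probability at least $1/2$, it outputs a list containing every $\alpha$ with $|\widehat g(\alpha)|\ge\eta$.

**Step 1: removing the transition zones.** For either profile,
$$\sum_k|k|^2|\widehat\Phi(k)|^2=\frac{\|\nabla\Phi\|_2^2}{4\pi^2}\le\frac{4Q}\omega=BN\varepsilon^2.$$
Extending $c$ by zero, we get $\|c-\widehat\Phi\|_{\ell^2(\mathbb Z^N)}\le9\varepsilon\le\sqrt\delta/4$ and $\|c\|_2\le2$.

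Assign to $\theta_i$ the bit $1$ if $\theta_i\in[\frac14,\frac34)$, and the bit $0$ otherwise. Write $(b,z)$ for the bits of $\theta$. Let $\mathcal T$ be the set of coordinates that lie outside the two intervals on which $\phi$ was prescribed. Let $\mathcal T^+$ consist of $\mathcal T$ and all variables that share a monomial with a variable in $\mathcal T$. For uniform $\theta$, we have $\mathbb E|\mathcal T^+|\le\nu\omega Q$. Hence $\mathbb P(|\mathcal T^+|>\ell)\le\varepsilon^2$.

Since $\cos^2+\sin^2=1$, one of the two profiles has $\|\Phi\mathbf 1_{b\in\mathcal I}\|_2^2\ge\delta/2$. Choose it, and put $\Phi^*=\Phi\,\mathbf 1_{b\in\mathcal I}\mathbf 1_{|\mathcal T^+|\le\ell}$. Then $\langle\Phi,\Phi^*\rangle=\|\Phi^*\|_2^2\ge\delta/4$, and therefore
$$|\langle c,\widehat{\Phi^*}\rangle|\ge\delta/8.$$

Split $\Phi^*$ according to $\mathcal T$ and the bits on $\mathcal T^+$. Monomials meeting $\mathcal T$ involve only variables in $\mathcal T^+$, while all other monomials take the values $0$ and $1$. Each piece is thus a function of $\theta_{\mathcal T^+}$, bounded by $1$, multiplied by
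$$\Phi_g=\sum_\alpha\widehat g(\alpha)\prod_{i\notin\mathcal T^+}r_{\alpha_i}(\theta_i).$$
Here $r_0$ is the indicator of the two prescribed intervals, and $r_1=(-1)^{\mathrm{bit}}r_0$. The function $g$ is $\mathbf 1_{\mathcal I}(b)(-1)^{z\cdot F(b)}$ with the bits on $\mathcal T^+$ fixed.

We also split according to the frequency $k'$ in the variables $\theta_{\mathcal T^+}$. Only $|k'|^2\le BN$ matters. Summing $e^{\ell-\ell|k'|^2/(BN)}$ shows that there are at most $e^\ell(1+\sqrt{\pi BN/\ell})^\ell$ such frequencies. There are at most $(2eN/\ell)^\ell$ choices of $\mathcal T$ and the bits. The number of terms is therefore at most $(4BN/\ell)^{2\ell}\le A$. For one of them, $c'=c(k',\cdot)$ satisfies
$$|\langle c',\widehat{\Phi_g}\rangle|\ge\eta:=\frac\delta{8A}.$$

**Step 2: from the torus to the Boolean cube.** The coefficient $\widehat r_j(k)$ vanishes unless $k\equiv j\pmod2$. In that case it equals $2\sin(\pi k(1-\omega)/2)/(\pi k)$, with the limiting value at $k=0$. Put $\tilde r_j=\widehat r_j/\sqrt{1-\omega}$, a unit vector in $\ell^2(\mathbb Z)$.

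For each $i\notin\mathcal T^+$ and $j\in\{0,1\}$, draw $k_i^j$ independently with law $|\tilde r_j|^2$. Define
$$\Gamma(\alpha)=\frac{c'\big((k_i^{\alpha_i})_i\big)}{\prod_i\tilde r_{\alpha_i}(k_i^{\alpha_i})}.$$
Different $\alpha$ use different parity classes, so $\mathbb E\|\Gamma\|_2^2\le\|c'\|_2^2\le4$. Moreover, $\mathbb E\langle\Gamma,\widehat g\rangle$ equals $\langle c',\widehat{\Phi_g}\rangle$ times a factor at least $1$. Some outcome therefore satisfies
$$|\langle\Gamma,\widehat g\rangle|\ge\frac\eta2+\frac\eta8\|\Gamma\|_2^2.$$
Since $\|\widehat g\|_2\le1$, it also satisfies $\|\Gamma\|_2\le8/\eta$. Fix this outcome.

Because $1/\omega$ is an integer, the nonzero values $|\tilde r_j(k)|$ with $k^2\le BN$ are at least $A^{-C}$. A circuit of size $(As)^C$ thus computes $\Gamma$ with negligible rounding error.

**Step 3: decoding.** In the free bits $b'\in\{0,1\}^{n'}$ and $z'$, we have $g=g_0(b')(-1)^{z'\cdot F'(b')}$. Here $F'$ arises from $F$ by fixing at most $\ell$ inputs and deleting at most $\ell$ outputs. The function $|g_0|$ is the indicator of the corresponding section $\mathcal I'$ of $\mathcal I$. The map $F'$ is at most $2^\ell A$-to-one on $\mathcal I'$, and $2^\ell A\le A^2$.

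Put $\Gamma_y(\alpha)=2^{n'}\Gamma(\alpha,y)$. The identity
$$\widehat g(\alpha,y)=2^{-n'}\sum_{b':F'(b')=y}g_0(b')(-1)^{\alpha\cdot b'}$$
and Step 2 give
$$\mathbb E_{b'}\big[\mathbf 1_{\mathcal I'}\,|\widehat{\Gamma_{F'(b')}}(b')|\big]\ge\frac\eta2,\qquad\mathbb E_{b'}\big[\mathbf 1_{\mathcal I'}\,\mathbb E_\alpha|\Gamma_{F'(b')}(\alpha)|^2\big]\le\frac{64A^2}{\eta^2}.$$

Replace by zero all values of $\Gamma_y$ whose modulus exceeds $L=256A^2/\eta^3$. This lowers the first expectation by at most $\eta/4$. Hence, for at least $2^{n'}\eta/(8L)$ points $b'\in\mathcal I'$, the truncated function $\Gamma_{F'(b')}$ has a coefficient of modulus at least $\eta/8$ at $b'$.

Given $y=F'(b')$, run the Goldreich-Levin algorithm on the real and imaginary parts of the truncated function divided by $L$, and output a random entry of the lists. Since $1/\eta$ and $L$ are at most $A^C$, each of these points is recovered with probability at least $A^{-C}$. Fix the best random choices and append the fixed input bits. As $2^{n'}\ge2^n/A$, the resulting circuit has the required properties. ∎
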